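\documentclass[12pt]{article}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\def\E{\mathbb E}
\def\R{\mathbb R}
\def\calN{\mathcal N}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Diagonal Preconditioning of Hamiltonian Monte Carlo; a Cube-Root Guarantee and Minimax Rates.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo (HMC) is usually preconditioned with the marginal standard deviations of its target. For a Gaussian in dimension $N$, the resulting condition number is known to be within $\sqrt N$ of that of the best diagonal preconditioner. This paper lowers the factor to $N^{1/3}$, with a closed-form rule that also uses the gradients HMC already computes. Five independent samples give this guarantee up to a constant, in any dimension. We then determine the best factor that any method can guarantee from $S$ draws and their gradients, $5\le S<N$. Up to logarithms it is $\max\{N^{1/3}S^{-1/2},(N/S)^{1/4}\}$. Without gradients, no method improves on the order $\sqrt N$, even with $N/2$ draws.
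\end{abstract}

\section{Introduction}
\label{sec:intro}

The aim of preconditioning HMC is to change coordinates so that an effective sample takes fewer leapfrog steps. For a target $\calN(0,C)$ on $\R^N$, with $C=LL^T$, the number of steps is governed by the condition number of \cite{Langmore2019},
\begin{align*}
  \kappa(L):=\|L\|_2\,\|L^{-1}\|_{S^4},
\end{align*}
a spectral norm times a fourth Schatten norm. A preconditioner $F$ replaces $L$ by $F^{-1}L$. In high dimension $F$ is normally diagonal, and is fitted from a short burn-in, since $C$ is unknown.

The usual choice is the matrix $D$ of marginal standard deviations. Building on van der Sluis \cite{vdS}, Langmore, Dikovsky, Geraedts, Norgaard and von Behren proved as their main equilibration result \cite[Proposition 4.2]{Langmore2021} that
\begin{align}
  \label{eq:source}
  \kappa(D^{-1}L)\le\sqrt N\,\kappa_{opt},
\end{align}
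where $\kappa_{opt}$ is the minimum over diagonal preconditioners. They also showed that $O(\log N)$ independent draws estimate $D$ well enough. The loss in \eqref{eq:source} is the square of the whole cost, $N^{1/4}$, of an isotropic target. Later proposals use the \emph{scores}, the gradients of the log density at the draws, whose covariance is $P=C^{-1}$. Tran and Kleppe \cite{TranKleppe} take $F_{ii}^2=1/P_{ii}$. Seyboldt, Carlson and Carpenter \cite{Seyboldt} minimize a Fisher divergence and obtain $F_{ii}^2=(C_{ii}/P_{ii})^{1/2}$. We know of no earlier bound on the ratio to $\kappa_{opt}$ for either rule.

Our first contribution is the \emph{cube-root rule} and its guarantee,
\begin{align*}
  F_{ii}^2=C_{ii}^{1/3}P_{ii}^{-2/3},\qquad
  \kappa(F^{-1}L)\le N^{1/3}\,\kappa_{opt},
\end{align*}
which holds for every covariance (theorem \ref{thm:cube}). Estimating the rule takes a number of samples that does not grow with $N$. We also find the exact worst-case order of each earlier rule:
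\begin{center}
\begin{tabular}{llc}
  rule & $F_{ii}^2$ & worst-case $\kappa/\kappa_{opt}$\\ \hline
  variances \cite{Langmore2021} & $C_{ii}$ & $\Theta(N^{1/2})$\\
  squared gradients \cite{TranKleppe} & $P_{ii}^{-1}$ & $\Theta(N^{1/2})$\\
  Fisher divergence \cite{Seyboldt} & $C_{ii}^{1/2}P_{ii}^{-1/2}$ & $\Theta(N^{3/8})$\\
  cube root & $C_{ii}^{1/3}P_{ii}^{-2/3}$ & $\Theta(N^{1/3})$
\end{tabular}
\end{center}
Our second contribution concerns arbitrary estimators. With $S$ independent draws and their scores, $5\le S<N$, the best factor that can be guaranteed is
\begin{align}
  \label{eq:rate}
  r(N,S):=\max\left\{\frac{N^{1/3}}{S^{1/2}},\ \left(\frac NS\right)^{1/4}\right\},
\end{align}
up to a factor $O(\sqrt{\log N\log\log N})$ (theorem \ref{thm:minimax}). The exponent changes at $S=N^{1/3}$. With draws alone the factor is at least $\sqrt{N-S}/23$ (theorem \ref{thm:draws}), so the scores are needed to get below the order of \eqref{eq:source} from a short burn-in.

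Most other work on diagonal scaling concerns the spectral condition number. See \cite{Jambulapati} for a proof that equilibration at worst squares the optimal value, and that this can happen. See \cite{Jambulapati,Qu} for algorithms that compute an optimal scaling of a given matrix. See \cite{HirdLivingstone} for a Gaussian target on which $D$ is worse than no preconditioner. The cost of learning dense preconditioners is analyzed in \cite{HirdMaireNegrea,HofgardLindsey}.

Section \ref{sec:toy} describes a toy problem. Section \ref{sec:review} reviews the condition number and is needed for all that follows. Section \ref{sec:rules} treats closed-form rules. Section \ref{sec:minimax} treats arbitrary estimators. The longer lemmas are proved in the appendix.

\section{Two kinds of correlation}
\label{sec:toy}

Let $B_k(s):=I_k+s\one\one^T$. For $2\le k\le N-2$ and $s,t>0$, consider the toy covariance
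\begin{align}
  \label{eq:toy}
  C=B_k(s)\oplus B_{N-k}(t)^{-1}.
\end{align}
A block matrix of this kind is used against equilibration in \cite{Jambulapati}. The first block has one long direction, as a correlated prior would. The second has one short direction, as happens after the sum of its coordinates is measured accurately. Since $B_k(s)^{-1}=I_k-\frac{s}{1+ks}\one\one^T$,
\begin{align}
  \label{eq:toy-diag}
  \begin{split}
  C_{ii}=1+s,\quad \tfrac12\le P_{ii}\le1,&\qquad i\le k,\\
  \tfrac12\le C_{ii}\le1,\quad P_{ii}=1+t,&\qquad i>k.
  \end{split}
\end{align}
When $s$ and $t$ are of order one, the two blocks have comparable diagonals. Yet a good preconditioner may need to shrink the first block by a factor of order $\sqrt k$ and leave the second alone. This is what limits every rule in section \ref{sec:rules}.

\section{Review of the HMC condition number}
\label{sec:review}

Throughout, $C$ is positive definite and $P=C^{-1}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. Products, powers, minima and inequalities of vectors are taken coordinatewise, and $u\cdot w$ is the inner product.

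\subsection{Diagonal scaling}

For $w\in(0,\infty)^N$ let $W=\diag(w)$. Preconditioning with $F=W^{1/2}$, which is the same as using the inverse mass matrix $W$, gives covariance $C_w:=W^{-1/2}CW^{-1/2}$ and precision $P_w:=W^{1/2}PW^{1/2}$. Thus
\begin{align*}
  \kappa(F^{-1}L)^2=a(w)\,b(w),\qquad a(w):=\|C_w\|_2,\qquad b(w):=\|P_w\|_F.
\end{align*}
Here $a(w)\le t$ if and only if $C\preceq tW$. Also $b(w)^2=\sum_{i,j}P_{ij}^2w_iw_j$, so $b$ increases in each coordinate, and
\begin{align}
  \label{eq:b-bounds}
  \Big(\sum_iP_{ii}^2w_i^2\Big)^{1/2}\le b(w)\le\sum_iP_{ii}w_i.
\end{align}
The product $ab$ is continuous, unchanged by $w\mapsto tw$, and at least $\max_{i,j}C_{ii}P_{jj}w_j/w_i$. It therefore attains its minimum $J:=\kappa_{opt}^2$. We fix a minimizer $w^*$ with $a(w^*)=1$. Then
\begin{align}
  \label{eq:opt}
  C\preceq W^*,\qquad w_i^*\ge C_{ii},\qquad b(w^*)=J,\qquad\sum_i(P_{ii}w_i^*)^2\le J^2.
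\end{align}
We measure a preconditioner by its \emph{loss},
\begin{align*}
  \rho(w):=\frac{\kappa(W^{-1/2}L)}{\kappa_{opt}}=\sqrt{\frac{a(w)b(w)}J}\ \ge1.
\end{align*}

In the toy problem \eqref{eq:toy}, every $w$ has $a(w)\ge s\sum_{i\le k}w_i^{-1}$ and $b(w)\ge t\sum_{i>k}w_i$. The vector equal to $1+ks$ on the first block and $1$ on the second has $a\le1$ and $b\le(1+ks)\sqrt k+\sqrt N+tN$. Hence
\begin{align}
  \label{eq:toy-loss}
  \rho(w)^2\ge\frac{st\,\big(\sum_{i\le k}w_i^{-1}\big)\big(\sum_{i>k}w_i\big)}{(1+ks)\sqrt k+\sqrt N+tN}.
\end{align}

\subsection{Geometric means}

Convexity of condition numbers in logarithmic coordinates is well known; see \cite{Dogan} and its references. We also need the middle term in \eqref{eq:means}.

\begin{lemma}
  \label{lem:means}
  For positive vectors $u,w$,
  \begin{align}
    \label{eq:means}
    a(\sqrt{uw})^2\le a(u)a(w),\qquad
    b(\sqrt{uw})^2\le\sum_{i,j}P_{ij}^2u_iw_j\le b(u)b(w).
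  \end{align}
  In particular $\log a$, $\log b$ and $\log\rho$ are convex functions of $\log w$.
\end{lemma}
\begin{proof}
With $U=\diag(u)$, we have
\[
a(\sqrt{uw})=\|L^TU^{-1/2}W^{-1/2}L\|_2\le\|U^{-1/2}L\|_2\,\|W^{-1/2}L\|_2,
\]
which is the first claim. The second follows from $2\sqrt{u_iw_iu_jw_j}\le u_iw_j+u_jw_i$. The third is Cauchy-Schwarz for the matrix $(P_{ij}^2)$, which is positive semi-definite by the Schur product theorem. Finally, continuous midpoint convex functions are convex.
\end{proof}

\subsection{Draws and scores}

As in \cite{Langmore2021}, burn-in is modeled by i.i.d.\ draws $X^1,\ldots,X^S\sim\calN(0,C)$. Their scores are $G^s=-PX^s\sim\calN(0,P)$. We use one standard fact about Gaussian matrices \cite[Theorem II.13]{DavidsonSzarek}. If $Z$ is $k\times\nu$, $k\le\nu$, with i.i.d.\ standard normal entries, then with probability at least $1-2e^{-\nu t^2/2}$ every singular value $\sigma$ of $Z/\sqrt\nu$ satisfies
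\begin{align}
  \label{eq:singular}
  |\sigma-1|\le\sqrt{k/\nu}+t.
\end{align}

\section{Preconditioning with variances of draws and scores}
\label{sec:rules}

\subsection{The cube-root rule}

First, the square root in \eqref{eq:source} can be replaced by a cube root.

\begin{theorem}
  \label{thm:cube}
  Let $w_i=C_{ii}^{1/3}P_{ii}^{-2/3}$. Then $\kappa(W^{-1/2}L)\le N^{1/3}\,\kappa_{opt}$.
\end{theorem}
\begin{proof}
We claim that every positive vector $w$ satisfies
\begin{align}
  \label{eq:key}
  a(w)^3\le\sum_i\frac{C_{ii}\,(w_i^*)^2}{w_i^3},\qquad
  b(w)^3\le J\,\Big(\sum_i\frac{P_{ii}\,w_i^{3/2}}{C_{ii}^{1/2}}\Big)^2.
\end{align}
Let $z$ be a unit eigenvector of $C_w$ with eigenvalue $a=a(w)$. Since $C\preceq W^*$, we have $a\le\sum_iz_i^2\,w_i^*/w_i$. By Jensen's inequality, $a^2\le\sum_iz_i^2(w_i^*/w_i)^2$. Since $a\,zz^T\preceq C_w$, we also have $az_i^2\le C_{ii}/w_i$. Multiplying the bound on $a^2$ by $a$ gives the first inequality.

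For the second, write $w=(w^*)^{1/3}u^{2/3}$ with $u=w^{3/2}(w^*)^{-1/2}$. Lemma \ref{lem:means} gives $b(w)^3\le J\,b(u)^2$. Now use $b(u)\le\sum_iP_{ii}u_i$ and $w_i^*\ge C_{ii}$.

For $w_i^3=C_{ii}/P_{ii}^2$, the inequalities \eqref{eq:key} and \eqref{eq:opt} give $a(w)^3\le J^2$ and $b(w)^3\le JN^2$. So $a(w)b(w)\le N^{2/3}J$.
\end{proof}

Second, the rule can be estimated from a handful of samples. The bounds \eqref{eq:key} are sums over coordinates, so a few badly estimated coordinates do little harm. This avoids the $\log N$ in \cite[Proposition 4.3]{Langmore2021}.

\begin{proposition}
  \label{prop:samples}
  Let $S\ge5$, $\hat C_{ii}=S^{-1}\sum_s(X_i^s)^2$, $\hat P_{ii}=S^{-1}\sum_s(G_i^s)^2$, and $\hat w_i=\hat C_{ii}^{1/3}\hat P_{ii}^{-2/3}$. Then
  \begin{align*}
    \E\,\rho(\hat w)^2\le\eta_S\,N^{2/3},
  \end{align*}
  where $\eta_S$ depends only on $S$, $\eta_S<4$, and $\eta_S=1+O(1/S)$.
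\end{proposition}
\begin{proof}
Write $\hat C_{ii}=\alpha_iC_{ii}$ and $\hat P_{ii}=\beta_iP_{ii}$. Each $\alpha_i$ and each $\beta_i$ has the law of $\chi^2_S/S$. This law has mean one, and its moments of order $4$ and $-2$ are
\begin{align*}
  m_4=\frac{(S+2)(S+4)(S+6)}{S^3},\qquad m_{-2}=\frac{S^2}{(S-2)(S-4)}.
\end{align*}
By \eqref{eq:key}, $\rho(\hat w)^2\le N^{2/3}A^{1/3}B^{2/3}$, where
\begin{align*}
  A=\sum_i\frac{(P_{ii}w_i^*)^2}{J^2}\,\frac{\beta_i^2}{\alpha_i},\qquad
  B=\frac1N\sum_i\frac{\alpha_i^{1/2}}{\beta_i}.
\end{align*}
Cauchy-Schwarz and \eqref{eq:opt} give $\E A\le(m_4m_{-2})^{1/2}$ and $\E B\le m_{-2}^{1/2}$. By H\"older's inequality we may take $\eta_S=m_4^{1/6}m_{-2}^{1/2}$. This decreases in $S$, and $\eta_5<3.9$.
\end{proof}

If the mean is unknown, the same proof applies to centered sample variances, with $S-1$ in place of $S$.

\subsection{Comparison with other rules}

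The four rules in the introduction belong to the family $w_i^\theta:=C_{ii}^{1-\theta}P_{ii}^{-\theta}$. The worst case of each member can be found up to a constant.

\begin{proposition}
  \label{prop:family}
  For $0\le\theta\le1$ let $e(\theta):=\max\{\frac12-\frac\theta4,\frac\theta2\}$. Then
  \begin{align*}
    N^{e(\theta)}\lesssim\sup_C\rho(w^\theta)\le N^{e(\theta)}.
  \end{align*}
\end{proposition}
\begin{proof}
For $\theta=0$ we have $a(w^0)\le\tr C_{w^0}=N$, and $b(w^0)\le J$ because $w^0\le w^*$. This is \eqref{eq:source}. For $\theta=1$ we have $b(w^1)\le N$ by \eqref{eq:b-bounds}, and $a(w^1)\le J$ because $w^*\le Jw^1$ by \eqref{eq:opt}. Theorem \ref{thm:cube} covers $\theta=2/3$. The function $e$ is linear between these three points, and $\log\rho(w^\theta)$ is convex in $\theta$. This proves the upper bound.

For the lower bound we may assume $N\ge4$, and use \eqref{eq:toy-diag} and \eqref{eq:toy-loss}. Take $k=\lfloor N/2\rfloor$, $s=1$, $t=\sqrt N$. Then $w_i^\theta\asymp1$ on the first block and $w_i^\theta\asymp N^{-\theta/2}$ on the second, so $\rho^2\gtrsim N^{1-\theta/2}$. Next take $k=2$, $s=N$, $t=1$. Then $w_i^\theta\asymp N^{1-\theta}$ on the first block and $w_i^\theta\asymp1$ on the second, so $\rho^2\gtrsim N^\theta$.
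\end{proof}

No other formula in the two diagonals does better than the cube root.

\begin{proposition}
  \label{prop:marginal}
  If $w$ is any function of the diagonals of $C$ and $P$, then $\sup_C\rho(w)\gtrsim N^{1/3}$.
\end{proposition}
\begin{proof}
We may assume $N$ is large. Take $k=\lceil N^{2/3}\rceil$ in \eqref{eq:toy}. By \eqref{eq:toy-diag} and continuity, there are $s,t\in[1,3]$ with $C_{ii}P_{ii}=2$ for all $i$. Rescale the coordinates so that $C_{ii}=1$ and $P_{ii}=2$. The original variances lie in $[\frac12,4]$, so \eqref{eq:toy-loss} still holds with an extra factor $\frac18$. Permuting coordinates now leaves both diagonals, and hence $w$, unchanged. Place the first block on the $k$ smallest entries of $w$. Then $\rho^2\gtrsim k(N-k)/(k^{3/2}+N)\gtrsim N^{2/3}$.
\end{proof}

\section{The best use of a burn-in}
\label{sec:minimax}

Samples carry more information than two diagonals. Let $R(N,S)$ be the infimum of the numbers $r$ for which some estimator $\hat w$, computed from $(X^s,G^s)_{s\le S}$ and possibly randomized, satisfies
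\begin{align*}
  \Pr[\rho(\hat w)\le r]\ge\tfrac12\quad\mbox{for every }C.
\end{align*}
Let $R_{draws}(N,S)$ be the same quantity for estimators that see only the draws.

\begin{theorem}
  \label{thm:minimax}
  For $N\ge16$ and $5\le S<N$, with $r(N,S)$ as in \eqref{eq:rate},
  \begin{align*}
    r(N,S)\lesssim R(N,S)\lesssim r(N,S)\sqrt{\log N\,\log\log N}.
  \end{align*}
\end{theorem}

\begin{theorem}
  \label{thm:draws}
  For $1\le S<N$, we have $R_{draws}(N,S)\ge\sqrt{N-S}/23$.
\end{theorem}

By theorem \ref{thm:minimax} and proposition \ref{prop:samples}, for fixed $S\ge5$ the estimated cube-root rule is minimax optimal up to a constant. The next three subsections prove the two theorems.

\subsection{An estimator attaining the rate}

Fix an integer $n$ with $1\le n<N$, and set
\begin{align*}
  \delta:=\frac1n,\qquad m:=N\delta,\qquad\gamma:=\max\{\sqrt m,\,N^{2/3}\delta\},\qquad
  |z|_C:=\sum_i\sqrt{C_{ii}}\,|z_i|.
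\end{align*}
We will reach $\rho^2\lesssim\gamma$. Two kinds of estimates are needed. The first describes the quadratic form of $C$, up to an $\ell_1$ error.

\begin{lemma}
  \label{lem:first-batch}
  From $O(n\log N)$ draws and scores one can compute vectors $\hat c,\hat p$ and a function $\psi$ such that, with probability at least $1-N^{-2}$, for all $i$ and all $z\in\R^N$,
  \begin{gather}
    C_{ii}\le\hat c_i\le2C_{ii},\qquad P_{ii}\le\hat p_i\le2P_{ii},\label{eq:est-diag}\\
    \psi(z)\le z^TCz\le3\psi(z)+6\delta|z|_C^2.\label{eq:est-form}
  \end{gather}
\end{lemma}

The second describes the gradient of $b$ at one point $u$,
\begin{align*}
  h_i(u):=\frac1{b(u)}\sum_jP_{ij}^2u_j.
\end{align*}

\begin{lemma}
  \label{lem:gradient}
  Fix $u>0$, and $\hat p$ satisfying \eqref{eq:est-diag}. From $O(n\log N)$ fresh scores one can compute $\ell\in\R^N$ such that, with probability at least $1-N^{-2}$, for all $i$,
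  \begin{align}
    \label{eq:est-grad}
    0\le\ell_i\le h_i(u)\le6\ell_i+90\,\delta P_{ii}.
  \end{align}
\end{lemma}

Both lemmas are proved in section \ref{app:estimates}. The estimates are combined as follows. Let $\Phi(w):=\ell\cdot w+(\sum_i\hat p_i^2w_i^2)^{1/2}$, and
\begin{align}
  \label{eq:step}
  \begin{split}
  v&:=\argmin\big\{\Phi(w):\ w\ge\hat c,\ \ z^TWz\ge\psi(z)\mbox{ for all }z\big\},\\
  y&:=\argmin\big\{\textstyle\sum_i\hat c_i/w_i:\ w>0,\ \ \Phi(w)\le\Phi(v)\big\},\\
  d&:=(\Phi(v)/m)^{2/3}\,\hat c^{1/3}\,\hat p^{-2/3},\\
  \tilde w&:=\min\{d,y\}+v/\gamma.
  \end{split}
\end{align}
Both problems are convex and feasible, with compact sublevel sets. The minimizer $y$ is unique by strict convexity. Two minimizers of $\Phi$ would be proportional, and hence equal. The vector $d$ is the cube-root rule at a particular scale. The cap $y$ accounts for the short directions visible in the data, and the floor $v/\gamma$ for the visible long directions.

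\begin{lemma}
  \label{lem:step}
  If \eqref{eq:est-diag}, \eqref{eq:est-form} and \eqref{eq:est-grad} hold, then
  \begin{align*}
    a(\tilde w)\,\big(h(u)\cdot\tilde w\big)\le c_1\gamma J
  \end{align*}
  for an absolute constant $c_1\ge1$.
\end{lemma}

The proof is in section \ref{app:step}. This lemma controls only a linearization of $b$. Repeated geometric averaging turns it into a bound on $b$ itself, which leads to algorithm \ref{alg}.

\begin{algorithm}[h]
  Compute $\hat c,\hat p,\psi$ by lemma \ref{lem:first-batch}, and set $u=\hat c$\;
  \For{$\lceil\log_2\log_2(2N)\rceil$ rounds}{
    Compute $\ell$ at $u$ from fresh scores, by lemma \ref{lem:gradient}\;
    Compute $\tilde w$ by \eqref{eq:step}, and replace $u$ with $\sqrt{u\tilde w}$\;
  }
  \KwResult{$\hat w=u$}
  \caption{A diagonal preconditioner from draws and scores.}
  \label{alg}
\end{algorithm}

\begin{proof}[Proof of the upper bound in theorem \ref{thm:minimax}]
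Let $\lambda=\log N\log\log N$. The algorithm uses at most $c_0n\lambda$ samples, for an absolute constant $c_0\ge1$. By a union bound, all of its estimates are valid with probability greater than $1/2$. On that event, lemmas \ref{lem:means} and \ref{lem:step} show that $u'=\sqrt{u\tilde w}$ satisfies
\begin{align*}
  \big(a(u')b(u')\big)^2\le a(u)\,a(\tilde w)\,b(u)\,\big(h(u)\cdot\tilde w\big)\le a(u)b(u)\,c_1\gamma J.
\end{align*}
So each round replaces $\rho(u)^2/(c_1\gamma)$ by at most its square root. Initially $a(\hat c)\le N$ and $b(\hat c)\le b(2w^*)=2J$, so this ratio is at most $2N$. At the end it is at most $2$.

If $S\ge c_0\lambda$, take $n=\lfloor S/(c_0\lambda)\rfloor$. Then $\delta\lesssim\lambda/S$, and $\rho(\hat w)^2\le2c_1\gamma\lesssim\lambda\,r(N,S)^2$. If $S<c_0\lambda$, use proposition \ref{prop:samples} instead. By Markov's inequality, with probability at least $1/2$ it gives $\rho^2\le8N^{2/3}\lesssim\lambda\,r(N,S)^2$.
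\end{proof}

\subsection{A lower bound with scores}

Scores reveal $P$ exactly on the span of the draws, so a low rank perturbation of a known matrix is easy to find. We hide the perturbation in a Wishart matrix. Wishart priors were used for gradient query lower bounds in \cite{Braverman,Chewi}, and we borrow from them the fact that the unobserved Schur complement is again Wishart.

Let $Z$ be an $N\times\nu$ standard Gaussian matrix with $\nu=4N$. For positive definite $\Sigma$, let $Q_\Sigma$ be the law of $(X^s,G^s)_{s\le S}$ when the precision is the random matrix $P=\Sigma^{1/2}ZZ^T\Sigma^{1/2}/\nu$.

\begin{lemma}
  \label{lem:kl}
  For $S<N$, we have $\KL(Q_\Sigma\,\|\,Q_{\Sigma'})\le2S\,\tr\big[(\Sigma^{-1}-\Sigma'^{-1})(\Sigma'-\Sigma)\big]$.
\end{lemma}

The proof is in section \ref{app:wishart}.

\begin{proof}[Proof of the lower bound in theorem \ref{thm:minimax}]
Since $\rho\ge1$, we may assume $N$ is large. Let $k$ be even, with $8\le k\le N/64$, and let $A$ be a uniformly random set of $k$ coordinates. Let $f$ be a unit vector supported on $A$, with the first half of its entries there equal to $k^{-1/2}$ and the rest equal to $-k^{-1/2}$. Put $e=\one/\sqrt N$ and $\alpha=k/(100S)$. We use two choices of the remaining parameters:
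\begin{itemize}
  \item[(i)] $k=2\lfloor\sqrt{NS}/128\rfloor$, \ $\beta=N$, \ $g=e$;
  \item[(ii)] if $S\le N^{1/3}$: \ $k=2\lfloor N^{2/3}/2\rfloor$, \ $\beta=N/(100S)$, \ $g=\one_{A^c}/\sqrt{N-k}$.
\end{itemize}
In both, $f$ is orthogonal to $e$ and $g$. Define
\begin{align*}
  \Sigma_A=I-\frac\alpha{1+\alpha}ff^T+\beta gg^T,\qquad\Sigma_0=I+\beta ee^T,
\end{align*}
so that $\Sigma_A^{-1}=I+\alpha ff^T-\frac\beta{1+\beta}gg^T$. Draw the data from $Q_{\Sigma_A}$. We show that every estimator has $\rho(\hat w)^2\gtrsim\alpha$ with probability greater than $1/2$. The same then holds for some fixed $P$. This suffices, because $\alpha\asymp\sqrt{N/S}$ in case (i), $\alpha\asymp N^{2/3}/S$ in case (ii), and $N^{2/3}/S\le\sqrt{N/S}$ when $S\ge N^{1/3}$.

\emph{The estimator cannot find $A$.} By lemma \ref{lem:kl},
\begin{align*}
  \KL(Q_{\Sigma_A}\|Q_{\Sigma_0})\le2S\left[\frac{\alpha^2}{1+\alpha}+\frac{2\beta^2}{1+\beta}\big(1-(e\cdot g)^2\big)\right]\le0.06\,k,
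\end{align*}
since $1-(e\cdot g)^2$ is $0$ in case (i) and $k/N$ in case (ii). Let $T$ index the $\lfloor N/16\rfloor$ largest entries of $\hat w$, and let $\mathcal E$ be the event $|A\cap T|\ge k/2$. If the data were drawn from $Q_{\Sigma_0}$, independently of $A$, then $\mathcal E$ would have probability at most $\binom k{k/2}16^{-k/2}\le2^{-k}$. The data processing inequality for the indicator of $\mathcal E$ therefore gives $\Pr[\mathcal E]\,k\log2-\log2\le0.06\,k$. Hence $\Pr[\mathcal E]<1/4$.

\emph{Missing $A$ is expensive.} Let $a_A,b_A,\rho_A$ denote $a,b,\rho$ for the precision $\Sigma_A$, and let $\mu=\min_{i\in T}\hat w_i$. Outside $\mathcal E$, more than half of the $i\in A$ have $\hat w_i\le\mu$. Also $|T\setminus A|\ge N/32$, and $g_i^2\ge1/N$ off $A$. So
\begin{align*}
  a_A(\hat w)\ge\alpha\sum_i\frac{f_i^2}{\hat w_i}\ge\frac\alpha{2\mu},\qquad
  b_A(\hat w)\ge\beta\sum_ig_i^2\hat w_i\ge\frac{\beta\mu}{32}.
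\end{align*}
On the other hand, $w=\one+\alpha\one_A$ has $a_A(w)\le1$ and
\begin{align*}
  b_A(w)\le\sqrt N+\alpha\sqrt k+\beta\Big(1+\alpha\sum_{i\in A}g_i^2\Big)\le102\,\beta.
\end{align*}
The last step uses $\alpha k\le N=\beta$ in case (i). In case (ii) it uses $\sqrt N\le100\beta$ and $\alpha\sqrt k\le\beta$. Thus $\rho_A(\hat w)^2\gtrsim\alpha$ outside $\mathcal E$.

\emph{From $\Sigma_A$ to $P$.} By \eqref{eq:singular} with $t=1/4$, we have $\frac1{16}\Sigma_A\preceq P\preceq\frac{49}{16}\Sigma_A$ except with probability $2e^{-N/8}$. Then $a(w)b(w)$ and $a_A(w)b_A(w)$ agree within a factor $49$ for every $w$, so $\rho(\hat w)\ge\rho_A(\hat w)/49$. The two exceptional events have total probability below $1/2$.
\end{proof}

\subsection{A lower bound without scores}

\begin{proof}[Proof of theorem \ref{thm:draws}]
Let $n=N-S$. Draw $j$ uniformly from $\{1,\ldots,n\}$. Independently, draw $u_1,\ldots,u_n$ i.i.d.\ uniformly from the ball of radius $1/2$ about the first basis vector of $\R^S$. For small $\eps>0$ put $\sigma_j=\eps^2$, and $\sigma_i=\eps$ for $i\ne j$. The target is the law of
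\begin{align*}
  X=(Y,\ u_1\cdot Y+\sigma_1\xi_1,\ \ldots,\ u_n\cdot Y+\sigma_n\xi_n),
\end{align*}
where $Y\in\R^S$ and $\xi\in\R^n$ are independent standard Gaussians.

Let $w$ equal $1$ on the first $S$ coordinates and on coordinate $S+j$, and $N$ elsewhere. The upper diagonal block of $C_w$ is $I_S$, and the lower one has trace at most $13/2$. The norm of a positive semi-definite matrix is at most the sum of the norms of its diagonal blocks, so $a(w)\le8$. For $\eps$ small in terms of $N$,
\begin{align*}
  b(w)\le\tr P_w=S+\sum_{i=1}^n\sigma_i^{-2}\big(\|u_i\|^2+w_{S+i}\big)\le4\eps^{-4}.
\end{align*}
Hence $J\le32\eps^{-4}$.

Now let $w$ be arbitrary. The vector $f=\E[XY_1]$ has $ff^T\preceq C$ and $f_{S+i}\ge1/2$, so $a(w)\ge\frac14\sum_iw_{S+i}^{-1}$. Also $b(w)\ge\eps^{-4}w_{S+j}$ by \eqref{eq:b-bounds}. Therefore
\begin{align}
  \label{eq:draws}
  \rho(w)^2\ge\frac{w_{S+j}}{128}\sum_{i=1}^nw_{S+i}^{-1}.
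\end{align}
For each $w$, the right side is below $n/512$ for fewer than $n/4$ values of $j$.

It remains to see that the draws say almost nothing about $j$. Let $\mathbf Y$ be the $S\times S$ matrix whose rows are the draws of $Y$. It is almost surely invertible. Given $\mathbf Y$ and $j$, the remaining data are the independent vectors $\mathbf Yu_i+\sigma_i\zeta_i$, with $\zeta_i$ standard Gaussian in $\R^S$. Each $\mathbf Yu_i$ has a density, and translation is continuous in $L^1$. So the law of $\mathbf Yu_i+\sigma_i\zeta_i$ converges in total variation to that of $\mathbf Yu_i$ as $\eps\to0$. By dominated convergence, the law of the data given $j$ converges in total variation to a limit that does not depend on $j$. With \eqref{eq:draws}, this gives $\Pr[\rho(\hat w)^2<n/512]\le\frac14+o(1)$. For small $\eps$, some fixed $C$ therefore makes this probability less than $1/2$. Finally, $512<23^2$.
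\end{proof}

\subsection{Scope of the results}

These are worst-case statements about Gaussian targets and independent draws. They do not say that the cube-root rule wins on every target. For instance, if $C$ has at most $K$ nonzeros per row, \cite{Langmore2021} bounds the loss of $D$ by $\sqrt K$, which is the better guarantee when $K<N^{2/3}$. The cube-root rule costs $O(NS)$ operations. Algorithm \ref{alg} serves to identify the minimax rate, and we do not claim that the first problem in \eqref{eq:step} can be solved in polynomial time. We have not determined the logarithmic factor in theorem \ref{thm:minimax}.

\appendix

\section{Supporting Lemmas}

\subsection{Estimates from samples}
\label{app:estimates}

The passage from sparse vectors to all vectors in the next proof is Maurey's sampling argument, in the form of Oliveira's transfer principle \cite{Oliveira}.

\begin{proof}[Proof of lemma \ref{lem:first-batch}]
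Let $\hat C,\hat P$ be the second moment matrices of the draws and the scores. Apply \eqref{eq:singular}, with $t=1/20$ and after whitening, to each set of $n+1$ coordinates of the draws, and to each single coordinate of the scores. There are at most $N^{n+1}+N$ such sets. So with $O(n\log N)$ samples, and probability at least $1-N^{-2}$,
\begin{align*}
  \tfrac23z^TCz\le z^T\hat Cz\le\tfrac43z^TCz,\qquad\tfrac23P_{ii}\le\hat P_{ii}\le\tfrac43P_{ii},
\end{align*}
for all $i$ and all $z$ with at most $n+1$ nonzero entries. Then $\hat c_i=\frac32\hat C_{ii}$ and $\hat p_i=\frac32\hat P_{ii}$ satisfy \eqref{eq:est-diag}.

Let $M$ be either $\hat C-\frac12C$ or $\frac32C-\hat C$. Its quadratic form is nonnegative on $(n+1)$-sparse vectors, and $M_{ii}\le C_{ii}$. Given $z$ with $|z|_C=1$, let $\zeta$ equal $\mathrm{sign}(z_i)e_i/\sqrt{C_{ii}}$ with probability $\sqrt{C_{ii}}|z_i|$, where $e_i$ is the $i^{th}$ basis vector. Then $\E\zeta=z$. The average $\bar\zeta$ of $n+1$ independent copies is $(n+1)$-sparse, so
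\begin{align*}
  0\le\E\,\bar\zeta^TM\bar\zeta=\frac{n\,z^TMz+\E\,\zeta^TM\zeta}{n+1}\le\frac{n\,z^TMz+1}{n+1}.
\end{align*}
Thus, for every $z$,
\begin{align*}
  \tfrac12z^TCz-\delta|z|_C^2\le z^T\hat Cz\le\tfrac32z^TCz+\delta|z|_C^2.
\end{align*}
The function $\psi(z):=\frac23\big[z^T\hat Cz-\delta(\sum_i\sqrt{\hat c_i}|z_i|)^2\big]$ now satisfies \eqref{eq:est-form}.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:gradient}]
We use the standard median trick. If an estimate lies in a given interval with probability at least $3/4$, then by Hoeffding's inequality the median of $O(\log N)$ independent copies does so with probability at least $1-N^{-4}$. Write $b=b(u)$, $U=\diag(u)$, $q_i=b\,h_i(u)$ and $\eps_i=\delta P_{ii}b$.

For independent scores $G,G'$, the variable $G^TUG'$ has the law of $\sum_j\lambda_j\zeta_j\zeta_j'$, where $\lambda_j$ are the eigenvalues of $P_u$ and $\zeta_j,\zeta_j'$ are independent standard normals. Its second moment is $b^2$, and its fourth moment is $3b^4+6\sum_j\lambda_j^4\le9b^4$. By Chebyshev's inequality, the average of $128$ squares lies in $[b^2/2,3b^2/2]$ with probability at least $3/4$. Doubling the median and taking the square root gives $\hat b\in[b,2b]$.

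Next, let $\xi$ be the average of $G_i\,U^{1/2}G$ over $n$ scores. Its mean $\mu=U^{1/2}Pe_i$ has $\|\mu\|^2=q_i$. By the Gaussian fourth moment formula and Cauchy-Schwarz, its covariance is
\begin{align*}
  \Gamma=\delta\,(P_{ii}P_u+\mu\mu^T)\preceq2\delta P_{ii}P_u.
\end{align*}
If $\xi'$ is an independent copy, then $\xi\cdot\xi'$ has mean $q_i$ and variance $2\mu^T\Gamma\mu+\tr\Gamma^2\le4\eps_i(q_i+\eps_i)$. Chebyshev's inequality and the median trick give $\hat q_i$ with
\begin{align*}
  |\hat q_i-q_i|\le4\sqrt{\eps_i(q_i+\eps_i)}\le\tfrac12q_i+9\eps_i.
\end{align*}
The same scores serve for all $i$. The total failure probability is at most $(N+1)N^{-4}\le N^{-2}$.

Put $\hat\eps_i=\delta\hat p_i\hat b\in[\eps_i,4\eps_i]$ and $\ell_i=\frac23\max\{\hat q_i-9\hat\eps_i,0\}/\hat b$. Then $0\le\ell_i\le q_i/b$, and
\begin{align*}
  q_i\le2\hat q_i+18\eps_i\le3\hat b\ell_i+18\hat\eps_i+18\eps_i\le6b\ell_i+90\eps_i.
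\end{align*}
Dividing by $b$ gives \eqref{eq:est-grad}.
\end{proof}

\subsection{One round of the estimator}
\label{app:step}

\begin{proof}[Proof of lemma \ref{lem:step}]
Write $h=h(u)$. The definition of $\gamma$ gives
\begin{align*}
  \gamma\ge1,\qquad\gamma\ge\delta\sqrt N,\qquad\gamma^2\ge m,\qquad\gamma^3\ge\delta m^2.
\end{align*}
Lemma \ref{lem:means} gives $h\cdot w^*\le J$, and so $\Phi(w^*)\le3J$ by \eqref{eq:opt}. The vector $2w^*$ is feasible in the problem defining $v$. Hence $J_1:=\Phi(v)\le6J$, and $x:=6J/J_1\ge1$. The estimator does not know $x$. We will show
\begin{align}
  \label{eq:two-bounds}
  h\cdot\tilde w\le187\,x^{1/3}J_1,\qquad a(\tilde w)\le30\,\gamma x^{2/3}.
\end{align}
Since $xJ_1=6J$, the product of these bounds proves the lemma.

\emph{The bound on $h\cdot\tilde w$.} By \eqref{eq:est-grad} and Cauchy-Schwarz,
\begin{align*}
  h\cdot v\le6\,\ell\cdot v+90\,\delta\sqrt N\Big(\sum_i\hat p_i^2v_i^2\Big)^{1/2}\le90\,\gamma J_1.
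\end{align*}
Let $s_i=x^{1/3}J_1/(m\hat p_i)$. Then $d=(x^{-2/3}\hat c)^{1/3}s^{2/3}\le x^{-2/3}\hat c+s$, so
\begin{align*}
  \min\{d,y\}\le x^{-2/3}\hat c+\min\{s,y\}.
\end{align*}
Since $\hat c\le2w^*$, we have $h\cdot\hat c\le2J\le xJ_1$. Using \eqref{eq:est-grad} once more,
\begin{align*}
  h\cdot\min\{s,y\}\le6\,\ell\cdot y+90\,\delta\sum_iP_{ii}s_i\le6J_1+90\,x^{1/3}J_1.
\end{align*}
Adding the three contributions to $h\cdot\tilde w$ gives the first bound in \eqref{eq:two-bounds}.

\emph{The bound on $a(\tilde w)$.} Both $v$ and $w^*/x$ are feasible in the problem defining $y$. Comparing with $v$ shows that $\sum_i\hat c_i/y_i\le N$. The derivative of the objective at $y$, toward $w^*/x$, is nonnegative. Therefore
\begin{align}
  \label{eq:first-order}
  \sum_i\frac{\hat c_iw_i^*}{y_i^2}\le x\sum_i\frac{\hat c_i}{y_i}\le xN.
\end{align}
Let $t=\gamma x^{2/3}$ and $T=\{i:w_i^*>t\tilde w_i\}$. Every $i$ has $\tilde w_i\ge d_i$ or $\tilde w_i\ge y_i$. For $i\in T$, multiply $C_{ii}/\tilde w_i$ by the factor $w_i^*/(t\tilde w_i)>1$, twice in the first case and once in the second. With \eqref{eq:opt} and \eqref{eq:first-order}, this gives
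\begin{align*}
  \sum_{i\in T}\frac{C_{ii}}{\tilde w_i}
  &\le\frac1{t^2}\sum_i\frac{\hat c_i(w_i^*)^2}{d_i^3}+\frac1t\sum_i\frac{\hat c_iw_i^*}{y_i^2}\\
  &\le\frac{m^2}{t^2J_1^2}\sum_i(\hat p_iw_i^*)^2+\frac{xN}t
  \le\frac{m^2x^2}{t^2}+\frac{xN}t.
\end{align*}
Multiplying by $\delta$,
\begin{align*}
  \delta\sum_{i\in T}\frac{C_{ii}}{\tilde w_i}\le\frac{\gamma^3x^2}{t^2}+\frac{\gamma^2x}t=t+\gamma x^{1/3}\le2t.
\end{align*}
Let $\tilde W=\diag(\tilde w)$, and suppose $z$ is supported on $T$. By Cauchy-Schwarz, $\delta|z|_C^2\le2t\,z^T\tilde Wz$. Also $\psi(z)\le\sum_iv_iz_i^2\le\gamma\,z^T\tilde Wz$. So \eqref{eq:est-form} gives $z^TCz\le15t\,z^T\tilde Wz$. If $z'$ is supported off $T$, then $z'^TCz'\le z'^TW^*z'\le t\,z'^T\tilde Wz'$. Every vector is a sum $z+z'$ of this kind, and $(z+z')^TC(z+z')\le2z^TCz+2z'^TCz'$. Hence $C\preceq30t\,\tilde W$, which is the second bound in \eqref{eq:two-bounds}.
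\end{proof}

\subsection{Divergence between Wishart mixtures}
\label{app:wishart}

\begin{proof}[Proof of lemma \ref{lem:kl}]
Collect the draws and scores as the columns of $N\times S$ matrices $X$ and $G$. The bijection $(X,G)\mapsto(\Sigma^{1/2}X,\Sigma^{-1/2}G)$ sends $Q_\Sigma$ to $Q_I$, and $Q_{\Sigma'}$ to $Q_M$ with $M=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. So we must show that
\begin{align*}
  \KL(Q_I\|Q_M)\le2S\,(\tr M+\tr M^{-1}-2N).
\end{align*}
In the model with parameter $M$, the joint density of $(P,X)$ is, up to a constant not depending on $M$,
\begin{align*}
  (\det M)^{-\nu/2}(\det P)^{(\nu+S-N-1)/2}\exp\Big\{-\frac\nu2\tr(M^{-1}P)-\frac12\tr(X^TPX)\Big\}.
\end{align*}
Almost surely $X$ has rank $S$. Choose an orthogonal matrix $(U,V)$, measurably in $X$, such that the $S$ columns of $U$ span those of $X$. Set
\begin{gather*}
  P_1=U^TPU,\qquad P_2=U^TPV,\\
  \Delta=V^TPV-P_2^TP_1^{-1}P_2,\qquad H=PUP_1^{-1}U^TP.
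\end{gather*}
Observing $(X,G)$ is equivalent to observing $(X,P_1,P_2)$, and these determine $H$ and $X^TPX$. For fixed $X$, the change of variables $P\mapsto(P_1,P_2,\Delta)$ has unit Jacobian, and $\Delta$ ranges over all positive definite matrices of size $N-S$. Moreover $P=H+V\Delta V^T$ and $\det P=\det P_1\det\Delta$. The part of the density that involves $\Delta$ is therefore
\begin{align*}
  (\det\Delta)^{(\nu-(N-S)-1)/2}\exp\Big\{-\frac\nu2\tr(V^TM^{-1}V\Delta)\Big\}.
\end{align*}
This is a Wishart kernel with $\nu$ degrees of freedom. Its integral is a constant times $\det(V^TM^{-1}V)^{-\nu/2}$. Jacobi's identity for complementary minors gives $\det(V^TM^{-1}V)=\det(U^TMU)/\det M$. Hence
\begin{align*}
  \log\frac{dQ_I}{dQ_M}=\frac\nu2\Big[\log\det(U^TMU)+\tr\big((M^{-1}-I)H\big)\Big].
\end{align*}

Now take expectations in the model with parameter $I$. There $\E P=I_N$, and the Wishart kernel above shows that $\E\Delta=I_{N-S}$. So $\E\tr H=S$. The laws of $H$ and $UU^T$ are invariant under orthogonal conjugation, whence $\E H=\E\,UU^T=(S/N)I$. Using $\log\det(U^TMU)\le\tr(U^TMU)-S$, we obtain
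\begin{align*}
  \KL(Q_I\|Q_M)\le\frac{\nu S}{2N}\,(\tr M+\tr M^{-1}-2N).
\end{align*}
Since $\nu=4N$, this is the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Langmore2019}
I.~Langmore, M.~Dikovsky, S.~Geraedts, P.~Norgaard, and R.~von Behren.
A condition number for Hamiltonian Monte Carlo. arXiv:1905.09813, 2019.

\bibitem{vdS}
A.~van der Sluis.
Condition numbers and equilibration of matrices. \emph{Numer. Math.}, 14:14--23, 1969.

\bibitem{Langmore2021}
I.~Langmore, M.~Dikovsky, S.~Geraedts, P.~Norgaard, and R.~von Behren.
Hamiltonian Monte Carlo in inverse problems; ill-conditioning and multi-modality. arXiv:2103.07515, 2021.

\bibitem{TranKleppe}
J.~H. Tran and T.~S. Kleppe.
Tuning diagonal scale matrices for HMC. arXiv:2403.07495, 2024.

\bibitem{Seyboldt}
A.~Seyboldt, E.~L. Carlson, and B.~Carpenter.
Preconditioning Hamiltonian Monte Carlo by minimizing Fisher divergence. arXiv:2603.18845, 2026.

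\bibitem{Jambulapati}
A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian.
Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

\bibitem{Qu}
Z.~Qu, W.~Gao, O.~Hinder, Y.~Ye, and Z.~Zhou.
Optimal diagonal preconditioning. arXiv:2209.00809, 2022.

\bibitem{HirdLivingstone}
M.~Hird and S.~Livingstone.
Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. arXiv:2312.04898, 2023.

\bibitem{HirdMaireNegrea}
M.~Hird, F.~Maire, and J.~Negrea.
A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714, 2026.

\bibitem{HofgardLindsey}
J.~Hofgard and M.~Lindsey.
Efficient mass matrix estimation with Gaussian cooling. arXiv:2610.04806, 2026.

\bibitem{Dogan}
M.~L. Do\u{g}an, A.~Erg\"ur, and E.~Tsigaridas.
Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618, 2025.

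\bibitem{DavidsonSzarek}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

\bibitem{Braverman}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth.
The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020.

\bibitem{Chewi}
S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan.
Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

\bibitem{Oliveira}
R.~I. Oliveira.
The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166:1175--1194, 2016.

\end{thebibliography}

\end{document}
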